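\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\bm{W}}
\newcommand{\w}{\bm{w}}
\newcommand{\T}{\bm{\theta}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\BB}{\mathbf{B}}

\begin{document}
\title{Inference beyond the square-root dimension in a binary-response model based on support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary-response model that Nguyen and Fryer derived from the support vector machine (SVM) has a log-likelihood that is neither concave nor differentiable. They proved asymptotic normality of the maximum likelihood estimator (MLE) for a fixed number $d$ of covariates, under a condition that keeps the covariates away from the SVM margin. We consider covariates with regular densities, which do reach the margin, and we allow misspecification. For sample size $n$ and $d\le n^{2/3-\epsilon}$, we prove that every linear contrast of the global MLE is asymptotically normal once an explicit bias of order $d/n$ is subtracted. A half-sample jackknife removes the bias and gives valid confidence intervals over the whole range. For normal covariates, we show that the bias can be ignored only if $d=o(\sqrt n)$.
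\end{abstract}

\section{Introduction}

Let $(\bm X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed (IID) pairs of covariates in $\mathbb R^d$ and responses in $\{-1,1\}$. Write $\tilde{\bm x}^\top=(1,\bm x^\top)$, $\T^\top=(\alpha,\bm\beta^\top)$ and $[t]_+=\max\{t,0\}$. The linear SVM of \citet{cv} fits $\T$ by penalizing the hinge loss $[1-y\tilde{\bm x}^\top\T]_+$, and \citet{ps} used the exponential of the negative loss as a pseudo-likelihood. By normalizing it, \citet{nf} obtained the probability model
\begin{equation}\label{model}
f(y|\bm x;\T)=F(y\tilde{\bm x}^\top\T),\quad F(t)=\frac1{1+e^{-\phi(t)}},\quad \phi(t)=[1+t]_+-[1-t]_+ .
\end{equation}
Throughout, the MLE $\hat\T_n$ is any measurable global maximizer of $l_n(\T)=n^{-1}\sum_i\log f(Y_i|\bm X_i;\T)$.

The main result of \citet[Prop.~3]{nf} is that a consistent sequence of local maximizers is asymptotically normal. It assumes that $d$ is fixed, that the covariates are bounded, and that $\log f$ is three times differentiable near the target $\T_0$. Since $\phi$ has kinks at $\pm1$, the last assumption keeps the covariates away from the margin $\{|\tilde{\bm x}^\top\T_0|=1\}$. It fails for normal covariates.

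For fixed $d$, this restriction can be lifted by general theory \citep[Thm.~5.23]{vdv}, and \citet{koo} treated the SVM itself. When $d$ grows, the known ranges depend on smoothness. With smooth scores, expansions up to $d\approx n^{2/3}$ go back to \citet{por} and \citet{mam}. The closest work to ours is that of \citet{lin}. For three times continuously differentiable estimating functions, they identified a bias of order $d/n$ and showed that the jackknife is asymptotically normal when $d^{3/2}/n\to0$, up to logarithms. For convex losses whose scores jump, \citet{hs} require $d^3\log^2d=o(n)$, and \citet{chen} reach $d=o(n^{3/8}/\sqrt{\log n})$ after smoothing the loss. The bias caused by a jump has been computed in fixed dimension, for quantile regression, by \citet{fgw}. Recent studies of non-convex losses with $d$ proportional to $n$ \citep{ms,lap} describe the landscape of the risk, or the iterates of an algorithm, for normal or rotationally invariant designs.

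In this paper we obtain the exponent $2/3$ of the smooth theory for the unsmoothed, non-concave likelihood of (\ref{model}). Our main result, Proposition~\ref{main}, gives an explicit vector $\bm b$, with $\|\bm b\|=O(d)$, and a sandwich matrix $\bm\Sigma$, such that for all unit vectors $\bm a=\bm a_n$,
\[
\frac{\sqrt n\,\bm a^\top(\hat\T_n-\T_0-\bm b/n)}{(\bm a^\top\bm\Sigma\bm a)^{1/2}}\longrightarrow \mathrm N(0,1)\quad\text{in law, whenever }d\le n^{2/3-\epsilon}.
\]
The model may be misspecified, and the covariates may be dependent and non-normal. Proposition~\ref{jack} makes the result usable without knowledge of $\bm b$ or $\bm\Sigma$. An intermediate result, Proposition~\ref{general}, covers rougher designs when $d=o(\sqrt n)$, including the setting of Nguyen and Fryer.

The difficulty is that one observation may move the MLE to another local maximum. We can bound such a move only by about $d/n$, which is the size of the bias that we wish to compute. We therefore work with the optimal value of the likelihood, and we imitate the effect of one observation by a small translation of all the others. Several ingredients are borrowed. Leave-one-out analysis is used as in \citet{ek} and \citet{sc}. Small random linear perturbations are a standard tool for spin glasses \citep[cf.][]{ac}, and absorbing a linear term into a shift of the randomness is the idea of \citet{svbo}.

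The remainder is organized as follows. Section 2 treats existence, consistency and asymptotic normality. Section 3 constructs confidence intervals, Section 4 evaluates the bias for normal covariates, and Section 5 contains some remarks.

\section{The maximum likelihood estimator}

Put $p=d+1$, $\W_i=Y_i\tilde{\bm X}_i$ and $\rho=-\log F$, so that $-nl_n(\T)=\sum_i\rho(\W_i^\top\T)$. We abbreviate $\W=\W_n$ and set $m(\T)=\E\rho(\W^\top\T)$. The right derivative $\psi=-\phi'(1-F)$ of $\rho$ takes values in $[-2,0)$. It jumps by $J_1=F(-1)$ at $1$ and by $J_{-1}=-F(1)$ at $-1$. Elsewhere it has a derivative $\dot\psi$ with $|\dot\psi|\le1$. Hence
\begin{equation}\label{omega}
|\psi(t')-\psi(t)|\le\omega_s(t)=s+\mathbf 1\{||t|-1|\le s\}\quad\text{if }|t'-t|\le s .
\end{equation}

The law of $(\bm X,Y)$ may depend on $n$. Positive constants $c,C$ do not, but they may change between occurrences. Matrix norms are operator norms, and $\bm u$ denotes an arbitrary unit vector. Let $T_i=\W_i^\top\T_0$ and $T=T_n$. Given $\bm v$ with $\bm v^\top\T_0=1$, write
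\[
\W^\circ=\W-T\bm v,\qquad \w=\w(t)=\W^\circ+t\bm v .
\]
Let $q(t)$ denote the conditional density of $T$ given $\W^\circ$, and let $\ell=q'/q$. We use the following assumptions.

\begin{itemize}
\item[(A1)] $\E\exp(|\bm u^\top\tilde{\bm X}|/C)\le2$ for all $\bm u$.
\item[(A2)] $\|\T_0\|\le C$, and $m(\T)-m(\T_0)\ge c\min\{\|\T-\T_0\|^2,\|\T-\T_0\|\}$ for all $\T$.
\item[(A3)] For a fixed $r_0\in(0,1/2]$, let $\mathbb M=\{t:||t|-1|<r_0\}$. Either $\Pr(T\in\mathbb M)=0$, or there is a $\bm v$ as above, with $\|\bm v\|\le C$, for which $q$ exists on $\mathbb M$, is bounded by $C$ and $C$-Lipschitz there, and $\E[\ell(T)^4\mathbf 1\{T\in\mathbb M\}]\le C$.
\item[(A4)] $\|\bm\beta_0\|\ge c$, and $(\bm X,Y)$ has a joint density of the form
\[
\exp\Big\{U_y(\bm x)+\sum_{k=\pm1}c_{y,k}[\tilde{\bm x}^\top\T_0-k]_+\Big\},
\]
where $\nabla U_y$ is $C$-Lipschitz and $|c_{y,k}|\le C$.
\end{itemize}
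In the first case of (A3), all terms below that involve $q$ or $\bm v$ are absent. The density in (A4) covers normal classes with well-conditioned covariances. It also covers covariates whose log-density has a Lipschitz gradient, with responses from (\ref{model}) or from a logistic model with bounded coefficient norm.

Assumption (A4) implies (A3), with $\bm v^\top=(0,\bm\beta_0^\top/\|\bm\beta_0\|^2)$. Indeed, the density $q_y$ of $Y\bm X$ given $Y=y$ satisfies, for almost every $\bm x$,
\begin{equation}\label{shift}
|\log q_y(\bm x+\bm h)-\log q_y(\bm x)-\bm h^\top\nabla\log q_y(\bm x)|\le C(\|\bm h\|+\|\bm h\|^2).
\end{equation}
Since $q_y(\cdot+\bm h)$ integrates to one, $\bm u^\top\nabla\log q_Y(Y\bm X)$ is sub-Gaussian, and so is $\ell(T)$. Furthermore, $1\ge\int_{-1}^1q(t+s)\,ds\ge c\,q(t)\{1+\ell(t)^2\}$. Thus $q$ and $q'$ are bounded, as is $q''$ away from $\pm1$.

Finally, define
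\begin{gather}
\HH=\E[\dot\psi(T)\W\W^\top]+\sum_{k=\pm1}J_k\E[q(k)\w(k)\w(k)^\top],\label{H}\\
\BB=\E[\psi(T)^2\W\W^\top],\quad\bm\Sigma=\HH^{-1}\BB\HH^{-1},\quad \bm L_n=-\frac1n\HH^{-1}\sum_{i=1}^n\psi(T_i)\W_i .\nonumber
\end{gather}

\subsection{Existence}

We first locate the global maximizers. Both $\rho$ and $t\mapsto[-t]_+$ are $2$-Lipschitz. Symmetrization and contraction \citep[Thm.~4.12]{lt} therefore give, for each $K>0$,
\begin{equation}\label{ulln}
\E\sup_{\|\T\|\le K}|l_n(\T)+m(\T)|\le CK\sqrt{p/n},
\end{equation}
and the same bound holds for the centered averages of $[-\W_i^\top\T]_+$. The difference $\rho(t)-[-t]_+$ is bounded and non-negative, so (A2) gives
\[
\E[-\W^\top\bm u]_+=\lim_{s\to\infty}m(s\bm u)/s\ge c .
\]
If $p=o(n)$, then with probability tending to one, $-l_n(\T)\ge c\|\T\|/2$ for all $\T$. Since $-l_n(\mathbf 0)=\log2$, maximizers exist and lie in a ball of fixed radius. On that ball we apply (\ref{ulln}) and (A2), and obtain the following result.

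\begin{prop}\label{exist}
Assume (A1), (A2) and $d=o(n)$. The MLE exists with probability tending to one, and $\|\hat\T_n-\T_0\|^2=O_{\mathrm p}(\sqrt{p/n})$.
\end{prop}

\subsection{Consistency}

We next need rates that survive small perturbations of the likelihood. From here on, assume (A1)--(A3) and $d\le n^{2/3-\epsilon}$, where $\epsilon\in(0,1/6]$ is fixed. Set
\[
\kappa=\max\{p/n,n^{-1/2}\}\le2n^{-1/3-\epsilon},\qquad\mathbb S=\{\T:\|\T-\T_0\|\le n^{-1/20}\}.
\]
By Proposition~\ref{exist}, $\Pr(\hat\T_n\in\mathbb S)\to1$.

Call an event \emph{negligible} if its probability is $O(n^{-D})$ for every $D$. Following \citet{eky}, write $A\prec A'$, or $A=O_\prec(A')$, if $\{|A|>n^\eta A'\}$ is negligible for every $\eta>0$. We use the same notation for non-random quantities. All variables that we integrate have second moments bounded by a power of $n$. Negligible events thus contribute $O(n^{-D})$ to expectations, and we omit such terms. By (A1), $\|\W\|\prec\sqrt p$, and $\bm h^\top\W\prec\|\bm h\|$ whenever $\bm h$ is independent of $\W$.

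\paragraph{The expected score.}
Let $\Psi(\T)=\E[\psi(\W^\top\T)\W]$. We claim that there is a map $\Psi^*$ on $\mathbb R^p$, with a $C$-Lipschitz derivative, such that
\begin{equation}\label{psistar}
\nabla\Psi^*(\T_0)=\HH,\qquad\|\Psi(\T)-\Psi^*(\T)\|\le Ce^{-c/\|\T-\T_0\|}\quad\text{if }\|\T-\T_0\|\le c .
\end{equation}
Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals one where $||t|-1|\le r_0/3$ and vanishes where $||t|-1|\ge2r_0/3$. Split $\Psi$ using the weights $1-\chi(T)$ and $\chi(T)$.

In the first part, replace $\psi$ by the analytic continuation of the branch of $\psi$ on which $T$ lies. Each branch is bounded and has bounded derivatives. The replacement changes nothing unless $|\W^\top(\T-\T_0)|\ge r_0/3$, which accounts for the error in (\ref{psistar}).

In the second part, integrate by parts in $t$:
\[
(\bm v^\top\T)\,\E[\chi(T)\psi(\W^\top\T)\W]=-\E\int\rho(\w^\top\T)(\chi q\w)'\,dt .
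\]
The right side has derivative $-\E\int\psi(\w^\top\T)(\chi q\w)'\w^\top dt$. This derivative is Lipschitz where $\bm v^\top\T\ge1/2$, because $|\bm u^\top(\chi q\w)'|\le C(1+|\bm u^\top\W^\circ|)$ and, by (\ref{omega}),
\[
\int_{-2}^2|\psi(\w^\top\T)-\psi(\w^\top\T')|\,dt\le C\sup_{|t|\le2}|\w^\top(\T-\T')| .
\]
Reversing the integration by parts at $\T_0$ gives (\ref{H}). A smooth radial cutoff of the nonlinear part extends $\Psi^*$ to $\mathbb R^p$, which proves the claim.

Since $m(\T_0+\bm h)-m(\T_0)=\int_0^1\bm h^\top\Psi(\T_0+s\bm h)\,ds$, (A2) shows that $\Psi(\T_0)=\mathbf 0$ and that the eigenvalues of $\HH$ lie in $[c,C]$. As $\rho$ is Lipschitz, (A2) also gives $\E|\bm u^\top\W|\ge c$. Since $|\psi|$ is bounded below on bounded sets, the eigenvalues of $\BB$ lie in $[c,C]$ too. Bernstein's inequality gives $\bm u^\top\bm L_n\prec n^{-1/2}$, and so $\|\bm L_n\|\prec\sqrt\kappa$. Lastly, $\W^\top(\T-\T_0)\prec n^{-1/20}$ for fixed $\T\in\mathbb S$, so (A3) yields
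\begin{equation}\label{slab}
\E\,\omega_s(\W^\top\T)\le Cs\qquad(\T\in\mathbb S,\ s\ge1/n).
\end{equation}

\paragraph{The empirical score.}
Call $\psi_1,\dots,\psi_n$ \emph{slopes at} $\T$ if each $\psi_i$ lies between the infimum and the supremum of $\psi$ on $[\W_i^\top\T-\kappa,\W_i^\top\T+\kappa]$. For any such choice, write $\Psi_n(\T)=n^{-1}\sum_i\psi_i\W_i$. We show that, uniformly over $\T,\T'\in\mathbb S$ and over slopes $\psi_i$ at $\T$ and $\psi_i'$ at $\T'$,
\begin{gather}
\|\Psi_n(\T)-\Psi_n(\T')-\Psi(\T)+\Psi(\T')\|\prec(\kappa\|\T-\T'\|)^{1/2}+\kappa,\label{u1}\\
n^{-1}\textstyle\sum_i|\psi_i-\psi_i'|\prec\|\T-\T'\|+\kappa.\label{u2}
\end{gather}

Suppose that $|A|\le2$ and $\E|A|\le s$, with $s\ge1/n$, and let $Z$ be $1$, $\bm u^\top\W$ or $|\bm u^\top\W|$. Truncating $Z$ at $C\log n$ shows that $\E|ZA|^k\le k!(C\log n)^ks$ for $k\ge1$. By Bernstein's inequality, the average of $n$ copies of $ZA$ is within $C(\sqrt{s\kappa}+\kappa)\log^3n$ of its mean, except with probability $2\exp(-n\kappa\log^2n)$.

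We apply this to $A=\psi(\W^\top\T)-\psi(\W^\top\T')$, to its absolute value, and to $A=\omega_{2\kappa}(\W^\top\T)$. By (\ref{omega}) and (\ref{slab}), we may take $s=C(\|\T-\T'\|\log n+\kappa)$ in the first two cases, and $s=C\kappa$ in the third. Take a union bound over $\T,\T'$ in an $n^{-3}$-net of $\mathbb S$ and over $\bm u$ in a $1/2$-net of the sphere. These nets have $e^{O(p\log n)}$ points. The first two choices of $A$ give (\ref{u1}) and (\ref{u2}) on the net, for the slopes $\psi(\W_i^\top\T)$. When $\max_i\|\W_i\|\le n$, any slope at any point differs from $\psi(\W_i^\top\T)$, for the nearest net point $\T$, by at most $\omega_{2\kappa}(\W_i^\top\T)$. The third choice of $A$ therefore completes the proof.

Combining (\ref{psistar}) and (\ref{u1}), we have
\begin{multline}\label{lin}
\|\Psi_n(\T)-\Psi_n(\T')-\HH(\T-\T')\|\le C(\|\T-\T_0\|+\|\T'-\T_0\|)\|\T-\T'\|\\
+O_\prec\big((\kappa\|\T-\T'\|)^{1/2}+\kappa\big).
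\end{multline}
Call a random point of $\mathbb S$ \emph{nearly stationary} if it has slopes with $\|\Psi_n\|\prec\kappa$. We may apply (\ref{lin}) to two such points, or to one of them and $\T_0$, where $\Psi_n(\T_0)=-\HH\bm L_n$. This gives (\ref{rates}) below.

Now perturb $\sum_i\rho(\W_i^\top\T)$ in any of the following ways: delete at most two observations; add a linear function whose gradient has norm $O_\prec(n\kappa)$; translate the $\W_i$ by a common vector of norm $O_\prec(\sqrt p/n)$. Each one-sided directional derivative of the result is the inner product of the direction with a vector $n\Psi_n(\T)+O_\prec(n\kappa)$, for suitable slopes. By (\ref{lin}), the objective decreases in the inward direction at every boundary point of $\mathbb S$. At an interior minimizer, the score equation holds with the derivative of each term chosen between its one-sided derivatives. We have thus proved the following result.

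\begin{prop}\label{cons}
Assume (A1)--(A3) and $d\le n^{2/3-\epsilon}$. Outside a negligible event, all minimizers over $\mathbb S$ of the perturbed objectives above are interior points, and they are nearly stationary. Any nearly stationary points $\T,\T'$ satisfy
\begin{equation}\label{rates}
\|\T-\T'\|\prec\kappa,\qquad\|\T-\T_0\|\prec\sqrt\kappa,\qquad\|\T-\T_0-\bm L_n\|\prec\kappa^{3/4}.
\end{equation}
\end{prop}

\subsection{Asymptotic normality}

Fix a unit vector $\bm a$ and put $\bm e=\HH^{-1}\bm a$. We wish to prove that
\begin{equation}\label{goal}
\bm a^\top(\hat\T_n-\T_0-\bm L_n)=b_n+o_{\mathrm p}(n^{-1/2}),
\end{equation}
for a non-random $b_n$ that is linear in $\bm a$. It suffices to prove the upper bound, since we may replace $\bm a$ by $-\bm a$. Lyapunov's theorem, applied to $\bm a^\top\bm L_n$, then gives asymptotic normality. Set
\[
\tau=n^{1/2-\epsilon/2},\qquad\sigma=n^{1/3},\qquad\gamma=n^{-1/2-\epsilon/2}.
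\]
Any non-random term that is $O_\prec(\gamma)$ is $o(n^{-1/2})$.

\paragraph{Step 1: a random linear term.}
Let $\mathbb V$ be a non-random subspace of dimension at most four that contains $(1,0,\dots,0)^\top$, $\T_0$ and $\bm v$, and let $\Pi$ be the orthogonal projection onto it. Independently of each other and of the data, draw $\bm G$ standard normal on $\mathbb V$ and $\zeta$ uniform on $[1,2]$. Put $\bm\xi=\tau\zeta\bm a+\sigma\bm G$ and
\[
M^-(\T)=\sum_{i<n}\rho(\W_i^\top\T)-\bm\xi^\top\T,\qquad M^+(\T)=M^-(\T)+\rho(\W^\top\T).
\]
Let $V^\pm$ be the minimum of $M^\pm$ over $\mathbb S$, and let $\T^\pm$ be the lexicographically first minimizer. An argument, as in $V^\pm(1)$, specifies the value of $\zeta$. The bounds in Steps 2 and 5 hold uniformly for fixed $\zeta$.

Let $\bm L^+=\bm L_n$, let $\bm L^-$ be the same expression without its last summand, and put $\bm N^\pm=\T^\pm-\T_0-\bm L^\pm$. Objects with a minus sign are functions of $\mathcal Z=(\W_1,\dots,\W_{n-1},\bm G,\zeta)$, unless stated otherwise, and so are independent of $\W$. The function $V^\pm$ is concave in $\zeta$, with supergradient $-\tau\bm a^\top\T^\pm$. Hence
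\begin{equation}\label{R}
R^\pm=\int_1^2\bm a^\top\bm N^\pm\,d\zeta=\frac{V^\pm(1)-V^\pm(2)}\tau-\bm a^\top(\T_0+\bm L^\pm).
\end{equation}
If $\hat\T_n\in\mathbb S$, then adding the optimality inequalities for $\hat\T_n$ and $\T^+$ gives $\bm\xi^\top(\T^+-\hat\T_n)\ge0$. By (\ref{rates}) and $\sigma\kappa/\tau\le2\gamma$, on this event,
\[
\bm a^\top(\hat\T_n-\T_0-\bm L_n)\le R^++O_\prec(\gamma).
\]
It therefore suffices to show that $\E g^+\to0$, where
\[
g^\pm=\min\{\sqrt n\,[R^\pm-b_n]_+,1\}.
\]

\paragraph{Step 2: the effect of one observation.}
Define
\[
z=\W^\top(\T^+-\T^-),\qquad\Delta=V^-+\rho(\W^\top\T^-)-V^+ .
\]
Optimality gives $0\le\Delta\le\rho(\W^\top\T^-)-\rho(\W^\top\T^+)$. Since $\rho$ is strictly decreasing and $2$-Lipschitz,
\begin{equation}\label{zpos}
0\le\Delta\le2z,\qquad M^-(\T^+)\le V^-+2z .
\end{equation}
Let $h=h(\W)\ge0$ be a weight, and put $\bm\mu=\E[h\W]$. By symmetry and independence,
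\[
\E[hz]=\E\Big[\Big(\frac1n\sum_ih(\W_i)\W_i-\bm\mu\Big)^{\!\top}(\T^+-\T_0)\Big]+\E[\bm\mu^\top(\T^+-\T^-)].
\]
Consequently,
\begin{equation}\label{mecke}
\E[hz]\le\big(n^{-1}\E[h^2\|\W\|^2]\,\E\|\T^+-\T_0\|^2\big)^{1/2}+\E|\bm\mu^\top(\T^+-\T^-)| .
\end{equation}
In particular, $\E z\prec\kappa$.

Next, let $\bm u\in\mathbb V$, and let $\T_\uparrow$ and $\T_\downarrow$ be the versions of $\T^-$ with $\bm\xi$ replaced by $\bm\xi+\sqrt\sigma\bm u$ and $\bm\xi-\sqrt\sigma\bm u$. By their optimality and (\ref{zpos}),
\[
|\bm u^\top(\T^+-\T^-)|\le\bm u^\top(\T_\uparrow-\T_\downarrow)+2z/\sqrt\sigma .
\]
The replacements shift $\bm G$ by $\pm\bm u/\sqrt\sigma$, so their likelihood ratios are within $C/\sqrt\sigma$ of one in $L^2$. Also, $\T^-$ is within $O_\prec(\kappa)$ of its version with $\bm\xi=\mathbf 0$, which does not depend on $\bm G$. Therefore
\begin{equation}\label{dir}
\E|\bm u^\top(\T^+-\T^-)|\prec\kappa/\sqrt\sigma\le\gamma\qquad(\bm u\in\mathbb V,\ n\text{ large}).
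\end{equation}

By independence, $\W^\top\{\T^-(1)-\T^-(2)\}\prec\kappa$. Substituting $V^+-V^-=\rho(\W^\top\T^-)-\Delta$ in (\ref{R}), we find
\begin{equation}\label{gdiff}
|g^+-g^-|\prec n^{\epsilon/2}\{\kappa+z(1)+z(2)\},\qquad\E|g^+-g^-|\prec n^{\epsilon/2}\kappa .
\end{equation}
Since $\sqrt n\,g^-(R^--b_n)\ge(g^-)^2$, the upper bound in (\ref{goal}) follows from
\begin{equation}\label{red}
\E[g^-(R^--b_n)]=o(n^{-1/2}).
\end{equation}

\paragraph{Step 3: the score equation.}
When $\T^+$ is interior, choose $\psi_i^+$ between the one-sided derivatives of $\rho$ at $\W_i^\top\T^+$, such that $\sum_i\psi_i^+\W_i=\bm\xi$. We take the solution of least Euclidean norm, so that the choice respects permutations. Otherwise, take $\psi_i^+=\psi(\W_i^\top\T^+)$. Write $\psi^+=\psi_n^+$ and $\psi^-=\psi(\W^\top\T^-)$; the latter depends on $\W$. Set
\[
Q(\bm h)=\bm e^\top\Psi^*(\T_0+\bm h)-\bm a^\top\bm h,\qquad\mathcal E=\E\big[|g^+-g^-|\,|\psi^+-\psi(T)|\big].
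\]
The gradient of $Q$ is $C$-Lipschitz, and both $Q$ and $\nabla Q$ vanish at $\mathbf 0$. By symmetry and by independence, respectively,
\begin{align*}
\E[g^+\bm e^\top\W\{\psi^+-\psi(T)\}]&=\E[g^+\bm a^\top\bm L^+]+O(\tau/n),\\
\E[g^-\bm e^\top\W\{\psi^--\psi(T)\}]&=\E[g^-\{R^-+\bm a^\top\bm L^-+Q(\T^--\T_0)\}].
\end{align*}
In the second line we used the fact that $g^-$ does not depend on $\zeta$. In the first line, replace $g^+$ by $g^-$ and $\bm L^+$ by $\bm L^-$. By (\ref{gdiff}), this costs $O_\prec(\mathcal E+\gamma)$. Subtracting the two lines gives
\begin{equation}\label{key}
\E[g^-R^-]=-\E[g^-Q(\T^--\T_0)]-\E[g^-\bm e^\top\W(\psi^+-\psi^-)]+O_\prec(\mathcal E+\gamma).
\end{equation}

\paragraph{Step 4: integration by parts.}
Fix $\mathcal Z$ and $\W^\circ$, and regard $V^+$ as a Lipschitz function of $T=t$. We claim that $\partial_tV^+=\psi^+\bm v^\top\T^+$ for almost every $t$ at which $\T^+$ is interior.

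Let $I=\{i<n:|\W_i^\top\T^+|=1\}$. Only finitely many $t$ can have both $|\W^\top\T^+|=1$ and $\W\in\mathrm{span}\{\W_i:i\in I\}$. To see this, fix $I$ and the signs $\W_i^\top\T^+$, $i\in I$. The line $\w(\cdot)$ either meets the span at most once or lies in it. In the latter case, the signs determine $\w(t)^\top\T^+$ as an affine function of $t$, and its slope $\bm v^\top\T^+$ is non-zero.

At any other $t$, choose $\bm h=\mathbf 0$ if $|\W^\top\T^+|\ne1$. Otherwise, choose $\bm h$ with $\W^\top\bm h=-\bm v^\top\T^+$ and $\W_i^\top\bm h=0$ for $i\in I$. Along the path $(t+s,\T^++s\bm h)$, the objective $M^+$ is differentiable at $s=0$. By the score equation, its derivative is $\psi^+\bm v^\top\T^+$. It bounds $V^+$ from above, with equality at $s=0$, and the claim follows.

Thus $\partial_t\Delta=\psi^-\bm v^\top\T^--\psi^+\bm v^\top\T^+$. Put $\bm D=\chi(T)\bm v+\{\chi'(T)+\chi(T)\ell(T)\}\W$, which is the value of $(\chi q\w)'/q$ at $T$. For a vector $\bm f$ that depends only on $\mathcal Z$, integration by parts gives
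\begin{equation}\label{ibp}
\E[\chi(T)\bm f^\top\W(\psi^+-\psi^-)]=\E\left[\frac{\Delta\,\bm f^\top\bm D-\chi(T)\psi^+\bm f^\top\W\,\bm v^\top(\T^+-\T^-)}{\bm v^\top\T^-}\right].
\end{equation}
Under (A4), the same identity holds with $\chi\equiv1$. There are no boundary terms, because the product being differentiated and its derivative are both integrable over $\mathbb R$.

\medskip
These steps already settle the case $d=o(\sqrt n)$. Take $\epsilon=1/6$ and $b_n=0$, so that $\kappa=n^{-1/2}$ for large $n$. By (\ref{rates}), $\W^\top(\T^\pm-\T_0)\prec\sqrt\kappa+\sqrt p\,\kappa\le2n^{-1/4}$. Hence $|\psi^+-\psi(T)|\le\omega_\delta(T)$ outside a negligible event, with $\delta=n^{-1/5}$. Using (\ref{mecke}) with $h=\omega_\delta(T)$, together with (\ref{gdiff}), we get $\mathcal E\prec n^{1/12}\kappa\sqrt\delta=n^{-1/2-1/60}$.

Outside a negligible event, $|\psi^+-\psi^-|\le z$ whenever $\chi(T)<1$. By (\ref{zpos}), (\ref{dir}) and (\ref{ibp}), the second expectation on the right of (\ref{key}) is thus at most $C\E[hz]+O_\prec(\gamma)$ in absolute value, where $h=|\bm e^\top\bm D|+|\bm e^\top\W|$. Choose $\mathbb V$ to contain the corresponding $\bm\mu$. We have $\E[h^2\|\W\|^2]\le Cp$ and, by (\ref{rates}), $\E\|\T^\pm-\T_0\|^2\le Cp/n+o(n^{-1/2})$. By (\ref{mecke}) and (\ref{dir}), both expectations on the right of (\ref{key}) are then $o(n^{-1/2})$. This proves (\ref{red}), and we obtain the following result.

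\begin{prop}\label{general}
Assume (A1)--(A3) and $d=o(\sqrt n)$. For any unit vectors $\bm a=\bm a_n$, $\sqrt n\,\bm a^\top(\hat\T_n-\T_0)/(\bm a^\top\bm\Sigma\bm a)^{1/2}$ converges in law to $\mathrm N(0,1)$.
\end{prop}

\subsection{Asymptotic normality in higher dimensions}

For larger $d$, the two expectations on the right of (\ref{key}) must be evaluated. We now assume (A4) and $d\le n^{2/3-\epsilon}$. We use (\ref{ibp}) with $\chi\equiv1$, so that $\bm D=\bm v+\ell(T)\W$. Set $\delta=n^{-1/6}$, and note that $\kappa^{3/2}\le\kappa\delta$ for large $n$, and that $n^{\epsilon/2}\kappa\delta\le2\gamma$.

\paragraph{Step 5: translating the other observations.}
Let $\nu=-\E\psi(T)\ge c$ and $\W_\perp=\W-\Pi\W$. Take $r\in[0,3]$, possibly depending on $\W$. Let $\mathcal T_r$ act on $\mathcal Z$ by adding $\bm h=r\W_\perp/(n\nu)$ to each of $\W_1,\dots,\W_{n-1}$, and adding $r\Pi\W$ to $\sigma\bm G$. On the negligible event that $\|\W\|>\sqrt n$ or $\|\Pi\W\|>\sigma$, let $\mathcal T_r$ be the identity. By the choice of $\mathbb V$, neither $Y_i$ nor $T_i$ is changed.

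Given $\W$, the law of $\mathcal T_r\mathcal Z$ has a density $\Lambda=\Lambda_0\prod_{i<n}\Lambda_i$ with respect to the law of $\mathcal Z$. Here $\Lambda_0$ comes from $\bm G$, and $\Lambda_i$ comes from $\W_i$. Conditionally on $\W$, the factors are independent and have mean one. By (\ref{shift}), their distances from one in $L^k$ are at most $C_k\|\Pi\W\|/\sigma$ and $C_k\|\bm h\|$, respectively. Since $n\|\bm h\|^2\le C$, the partial products are bounded in every $L^k$. Burkholder's inequality then gives
\begin{equation}\label{LR}
\|\Lambda-1\|_{L^k}\le C_k\sqrt\kappa,\qquad\|\Lambda-\Lambda/\Lambda_{n-1}\|_{L^k}\le C_k\sqrt p/n .
\end{equation}
In particular, negligible events remain negligible under $\mathcal T_r$. Put $\T_r=\T^-\circ\mathcal T_r$ for $r>0$, and $z_r=\W^\top(\T_r-\T^-)$. The bounds for $\T^-$, which is independent of $\W$, transfer to
\begin{equation}\label{transfer}
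\W^\top(\T_r-\T_0)\prec\sqrt\kappa,\qquad\W^\top(\bm N^-\circ\mathcal T_r)\prec\kappa^{3/4}.
\end{equation}

The point $\T_r$ minimizes $M^-+P_r$ over $\mathbb S$, where
\[
P_r(\T)=\sum_{i<n}\{\rho(\W_i^\top\T+\bm h^\top\T)-\rho(\W_i^\top\T)\}-r(\Pi\W)^\top\T .
\]
By Proposition~\ref{cons}, it is nearly stationary for the original data, uniformly in $r$. Both $-P_r(\T)/r$ and the one-sided derivatives of $-P_r(\T)$ in $r$ have the form
\[
A(\T)=(\lambda\W_\perp+\Pi\W)^\top\T,\qquad\lambda=-\frac1{n\nu}\sum_{i<n}\psi_i,
\]
for some slopes $\psi_i$ at $\T$. Let $\T$ be nearly stationary, and let $\lambda^-$ arise from any slopes at $\T^-$. By (\ref{u2}) and (\ref{rates}), $\lambda-1\prec\sqrt\kappa$ and $\lambda-\lambda^-\prec\kappa$. Moreover, $\Pi\W\prec1$ in norm, and $\W_\perp^\top\T^-=\W_\perp^\top(\T^--\T_0)\prec\sqrt\kappa$. Hence
\begin{align}
A(\T)-A(\T^-)&=\{\lambda\W+(1-\lambda)\Pi\W\}^\top(\T-\T^-)+(\lambda-\lambda^-)\W_\perp^\top\T^-\nonumber\\
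&=\W^\top(\T-\T^-)+O_\prec\big(\sqrt\kappa\,\{|\W^\top(\T-\T^-)|+\kappa\}\big).\label{tilt}
\end{align}
Thus the translation acts like the linear term $-r\W^\top\T$ on the nearly stationary points.

Since $P_r(\T_r)\le P_r(\T^-)$, (\ref{tilt}) gives $[-z_r]_+\prec\kappa^{3/2}$. For a weight $h=h(\W)\in[0,2]$, (\ref{LR}) gives
\[
\E[hz_r]=\E[h\,\W^\top(\T^--\T_0)(\Lambda-1)]\prec\kappa\,\E h .
\]
Together, these bounds control $\E[h|z_r|]$.

To control $z$, add the optimality inequalities for $\T^+$ and $\T_3$:
\[
P_3(\T_3)-P_3(\T^+)\le\rho(\W^\top\T_3)-\rho(\W^\top\T^+).
\]
By (\ref{tilt}), the left side is $3(z-z_3)+O_\prec(\sqrt\kappa(z+|z_3|+\kappa))$. If $z\ge z_3$, then the right side is at most $2(z-z_3)$. So $z\le2|z_3|+\kappa$ outside a negligible event. In view of (\ref{transfer}), each of $\W^\top\T^\pm$ and $\W^\top\T_r$ is within $\delta$ of $T$, outside a negligible event. Using (\ref{slab}) and (\ref{gdiff}), we conclude that
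\begin{equation}\label{weighted}
\E|z_r|\prec\kappa,\qquad\E[\omega_\delta(T)(z+|z_r|)]\prec\kappa\delta,\qquad\mathcal E\prec\gamma .
\end{equation}

\paragraph{Step 6: correlations with the remainder.}
Let $\bm s^+$ be a vector function of $\bm G$ and the data that is symmetric in $\W_1,\dots,\W_n$, and let $\bm s^-$ be a function of $\mathcal Z$. Suppose that $\|\bm s^+\|\prec\sqrt\kappa$ and $\|\bm s^+-\bm s^-\|\prec\sqrt p/n$. We show that
\begin{equation}\label{decor}
\E[g^+(\bm s^+)^\top\bm N^+]\prec\gamma,
\end{equation}
which improves on the bound $\kappa^{5/4}$ that (\ref{rates}) would give.

The score equation and (\ref{psistar}) imply that
\[
\HH\bm N^+=\Psi(\T^+)-\frac1n\sum_i\{\psi_i^+-\psi(T_i)\}\W_i+O_\prec(\kappa).
\]
Put $\bm f^\pm=g^\pm\HH^{-1}\bm s^\pm$. By symmetry, the left side of (\ref{decor}) equals
\[
\E\big[(\bm f^+)^\top\big(\Psi(\T^+)-\{\psi^+-\psi(T)\}\W\big)\big]+O_\prec(\kappa^{3/2}).
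\]
Both $\|\bm f^+-\bm f^-\|$ and $|\W^\top(\bm f^+-\bm f^-)|$ are $O_\prec(\kappa+\sqrt\kappa\,|g^+-g^-|)$. By (\ref{gdiff}) and (\ref{weighted}), replacing $\bm f^+$ by $\bm f^-$ costs $O_\prec(\gamma)$. Replacing $\Psi(\T^+)$ by $\Psi(\T^-)$ then costs $O_\prec(\kappa^{3/2})$. By (\ref{ibp}), replacing $\psi^+$ by $\psi^-$ costs $O_\prec(\sqrt\kappa(\E z+\kappa))=O_\prec(\kappa^{3/2})$. What is left has conditional mean zero given $\mathcal Z$, which proves (\ref{decor}).

All of the arguments so far apply equally to the first $n-1$ observations, with the same normalizing constants. We shall use (\ref{decor}) in that form, with $g^-$ and $\bm N^-$ in place of $g^+$ and $\bm N^+$.

\paragraph{Step 7: the second expectation in (\ref{key}).}
By (\ref{ibp}), (\ref{dir}) and $\bm v^\top\T^--1\prec\sqrt\kappa$,
\begin{equation}\label{second}
\E[g^-\bm e^\top\W(\psi^+-\psi^-)]=\E[g^-\Delta\,\bm e^\top\bm D]+O_\prec(\gamma).
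\end{equation}
Let $r_*=-\psi(T)$ and $\Gamma_r=V^-+P_r(\T^-)-V^-\circ\mathcal T_r$. Then $\Delta$ and $\Gamma_{r_*}$ are the maxima over $\mathbb S$ of
\[
V^--M^-(\T)+\rho(\W^\top\T^-)-\rho(\W^\top\T)\quad\text{and}\quad V^--M^-(\T)+P_{r_*}(\T^-)-P_{r_*}(\T),
\]
and they are attained at $\T^+$ and $\T_{r_*}$. Comparing the two functions at these two points, via (\ref{omega}) and (\ref{tilt}), gives
\[
\Delta-\Gamma_{r_*}\prec\omega_\delta(T)(z+|z_{r_*}|+\kappa).
\]
The function $r\mapsto V^-\circ\mathcal T_r$ is Lipschitz. Where it is differentiable, its derivative lies between the one-sided derivatives in $r$ of $P_r(\T)$, taken at $\T=\T_r$. By (\ref{tilt}), $\partial_r\Gamma_r=z_r+O_\prec(\sqrt\kappa(|z_r|+\kappa))$ for almost every $r$. It follows from (\ref{weighted}) that
\begin{equation}\label{integral}
\E[g^-\Delta\,\bm e^\top\bm D]=\int_0^2\E[g^-k_rz_r]\,dr+O_\prec(\gamma),\qquad k_r=\bm e^\top\bm D\,\mathbf 1\{r\le r_*\}.
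\end{equation}

Since $\mathcal T_r$ fixes the $T_i$, we have $\bm L^-\circ\mathcal T_r-\bm L^-=r\lambda_0\HH^{-1}\W_\perp/n$, where $\lambda_0=-(n\nu)^{-1}\sum_{i<n}\psi(T_i)=1+O_\prec(n^{-1/2})$. Therefore
\begin{equation}\label{zr}
z_r=r\,\W^\top\HH^{-1}\W/n+\W^\top(\bm N^-\circ\mathcal T_r-\bm N^-)+O_\prec(\kappa^{3/2}).
\end{equation}
After a change of measure, the contribution of the middle term to $\E[g^-k_rz_r]$ is
\[
\E[g^-\bm s^\top\bm N^-]-\E[k_r(g^-\circ\mathcal T_r-g^-)\,\W^\top(\bm N^-\circ\mathcal T_r)],\qquad\bm s=\E[k_r\W(\Lambda-1)\,|\,\mathcal Z].
\]
We have $\E(k_r\bm u^\top\W)^2\le C$. By the Cauchy--Schwarz inequality and (\ref{LR}), $\|\bm s\|\prec\sqrt\kappa$, and omitting the factor $\Lambda_{n-1}$ changes $\bm s$ by $O_\prec(\sqrt p/n)$. The first expectation is thus $O_\prec(\gamma)$, by (\ref{decor}).

For the second expectation, use $V^-\circ\mathcal T_r-V^-=P_r(\T^-)-\Gamma_r$ in (\ref{R}). By (\ref{tilt}),
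\[
0\le\Gamma_r\le P_r(\T^-)-P_r(\T_r)\prec|z_r|+\kappa,\qquad P_r(\T^-(1))-P_r(\T^-(2))\prec\kappa .
\]
Also, $\bm a^\top(\bm L^-\circ\mathcal T_r-\bm L^-)\prec1/n$. Hence $\E|g^-\circ\mathcal T_r-g^-|\prec n^{\epsilon/2}\kappa$. By (\ref{transfer}), the second expectation is $O_\prec(n^{\epsilon/2}\kappa^{7/4})=O_\prec(\gamma)$.

Only the first term of (\ref{zr}) remains, and it is independent of $g^-$. Write $\bm j(t)=q(t)\w(t)$, so that $\bm D=\bm j'(T)/q(T)$. Note that $\W^\top\HH^{-1}\W-\W^{\circ\top}\HH^{-1}\W^\circ\prec1$. Integrating over $r$ in (\ref{integral}), we turn (\ref{second}) into
\begin{equation}\label{part1}
\E[g^-\bm e^\top\W(\psi^+-\psi^-)]=\frac{\E g^-}{2n}\,\E\Big[\W^{\circ\top}\HH^{-1}\W^\circ\int\psi^2\,\bm e^\top\bm j'\,dt\Big]+O_\prec(\gamma).
\end{equation}

\paragraph{Step 8: the first expectation in (\ref{key}).}
By (\ref{rates}),
\[
Q(\T^--\T_0)=Q(\bm L^-)+\nabla Q(\bm L^-)^\top\bm N^-+O_\prec(\kappa^{3/2}).
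\]
The vector $\nabla Q(\bm L^-)$ satisfies the conditions for (\ref{decor}). Deleting one summand of $\bm L^-$ changes $Q(\bm L^-)$ by $O_\prec(\sqrt\kappa/n+p/n^2)$, because that summand is independent of the rest. The Efron--Stein inequality thus gives $\mathrm{var}\,Q(\bm L^-)\prec\kappa/n$. It follows that
\[
\E[g^-Q(\T^--\T_0)]=\E g^-\,\E Q(\bm L^-)+O_\prec(\gamma).
\]
Replacing $\bm L^-$ by $\bm L^--(\bm v^\top\bm L^-)\T_0$ changes $Q$ by $O_\prec(\sqrt{\kappa/n})$. Since $\bm L^-$ has mean zero, we obtain
\[
\E Q(\bm L^-)=\E K(\W^{\circ\top}\bm L^-)+O_\prec(\gamma),\qquad K(s)=\int\psi(t+s)j(t)\,dt,
\]
where $j=\bm e^\top\bm j$.

Let $\Theta=1+|\bm e^\top\W^\circ|+\int(|j'|+|j''|)\,dt$, with $j''$ taken away from $\pm1$. By (A4), each moment of $\Theta$ is bounded. On $[-2,2]$, both $|j'|$ and $|j''|$ are at most $C\Theta$. Now $K''(s)=\int\psi(t+s)\,dj'(t)$ for almost every $s$, and the only atoms of $dj'$ are at $\pm1$. By (\ref{omega}), $K''(s)$ is within $C\Theta|s|$ of its limit at zero from the same side. Writing $\bar\psi$ for the mean of the one-sided limits of $\psi$, we get
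\[
K(s)=K(0)+K'(0)s+\frac{s^2}2\int\bar\psi\,dj'+K_*s|s|+O(\Theta|s|^3),
\]
where $K_*$ depends only on $\W^\circ$ and $|K_*|\le C\Theta$. Also, $\E K(0)=\bm e^\top\Psi(\T_0)=0$.

Given $\W^\circ$, the variable $s=\W^{\circ\top}\bm L^-$ is a centered IID sum. Its variance is $(n-1)n^{-2}\W^{\circ\top}\bm\Sigma\W^\circ$, and its third absolute moment is at most $Cn^{-3/2}\|\W^\circ\|^3$. Its standardized summands have bounded third moments. By the non-uniform Berry--Esseen theorem \citep{nag}, its standardized distribution function is within $Cn^{-1/2}(1+|x|)^{-3}$ of the normal one at each $x$. The conditional mean of $s|s|$ is therefore $O(n^{-3/2}\|\W^\circ\|^2)$. Altogether,
\begin{equation}\label{part2}
\E[g^-Q(\T^--\T_0)]=\frac{\E g^-}{2n}\,\E\Big[\W^{\circ\top}\bm\Sigma\W^\circ\int\bar\psi\,d(\bm e^\top\bm j')\Big]+O_\prec(\gamma).
\end{equation}

\medskip
Define
\begin{equation}\label{bias}
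\bm b=-\frac12\HH^{-1}\E\Big[\W^{\circ\top}\bm\Sigma\W^\circ\int\bar\psi\,d\bm j'+\W^{\circ\top}\HH^{-1}\W^\circ\int\psi^2\bm j'\,dt\Big].
\end{equation}
This vector depends only on the law of $(\bm X,Y)$, and the moment bounds on $\Theta$ give $\|\bm b\|\le Cp$. Substituting (\ref{weighted}), (\ref{part1}) and (\ref{part2}) in (\ref{key}) proves (\ref{red}) with $b_n=\bm a^\top\bm b/n$. This establishes our main result.

\begin{prop}\label{main}
Assume (A1), (A2) and (A4), and let $d\le n^{2/3-\epsilon}$ for a fixed $\epsilon>0$. Let $\hat\T_n$ be any global maximizer of $l_n$, and let $\bm b$ be given by (\ref{bias}). For any unit vectors $\bm a=\bm a_n$,
\[
\bm a^\top(\hat\T_n-\T_0)=\bm a^\top\bm L_n+\bm a^\top\bm b/n+o_{\mathrm p}(n^{-1/2}).
\]
In particular, $\sqrt n\,\bm a^\top(\hat\T_n-\T_0-\bm b/n)/(\bm a^\top\bm\Sigma\bm a)^{1/2}$ converges in law to $\mathrm N(0,1)$.
\end{prop}

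\section{Implementation}

\subsection{Removing the bias}

The vector $\bm b$ need not be estimated. Split the data into two parts, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, with MLEs $\hat\T^{(1)}$ and $\hat\T^{(2)}$. The half-sample jackknife of \citet{que} is
\[
\check\T_n=2\hat\T_n-\{n_1\hat\T^{(1)}+n_2\hat\T^{(2)}\}/n .
\]
Apply Proposition~\ref{main} to each of the three estimators. The linear terms combine to $\bm L_n$, and the bias terms cancel exactly. Hence
\begin{equation}\label{jk}
\bm a^\top(\check\T_n-\T_0)=\bm a^\top\bm L_n+o_{\mathrm p}(n^{-1/2}).
\end{equation}

\subsection{Standard errors}

The sample Hessian used by \citet{nf} estimates only the first term of (\ref{H}), up to sign. To capture the margin term as well, we use a difference quotient, in the manner of \citet{pow}. With $\hat T_i=\W_i^\top\hat\T_n$ and $s=1/\log n$, let
\[
\hat\HH=\frac1n\sum_i\frac{\psi(\hat T_i+s)-\psi(\hat T_i-s)}{2s}\W_i\W_i^\top,\qquad\hat\BB=\frac1n\sum_i\psi(\hat T_i)^2\W_i\W_i^\top .
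\]
Comparing $\hat\T_n$ with each leave-one-out minimizer, via (\ref{rates}), gives $\max_i|\hat T_i-T_i|\prec\sqrt\kappa+\sqrt p\,\kappa$ on $\{\hat\T_n\in\mathbb S\}$. This maximum is thus at most $n^{-\epsilon}$ with probability tending to one.

For a bounded weight $h$, truncation and the matrix Bernstein inequality \citep[Thm.~1.4]{tro} show that $n^{-1}\sum_ih(T_i)\W_i\W_i^\top$ is within $O_\prec(\sqrt\kappa)$ of its mean. For $h(t)=\omega_{n^{-\epsilon}}(t+x)$ with $x\in\{0,\pm s\}$, that mean has norm $O(n^{-\epsilon/2})$. By (\ref{omega}), we may therefore replace $\hat T_i$ by $T_i$ in $\hat\HH$ and $\hat\BB$, and then replace the averages by expectations, with an error of $o_{\mathrm p}(1)$.

The second expectation is $\BB$. In the first, the jumps of $\psi$ give the margin term of (\ref{H}) up to $O(s)$, because $q$ is Lipschitz. The continuous part of the quotient is within $C\omega_s(T)$ of $\dot\psi(T)$, and gives the other term up to $O(\sqrt s)$. Thus $\hat{\bm\Sigma}=\hat\HH^{-1}\hat\BB\hat\HH^{-1}$ satisfies $\|\hat{\bm\Sigma}-\bm\Sigma\|=o_{\mathrm p}(1)$. Together with (\ref{jk}), this gives the following result.

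\begin{prop}\label{jack}
Under the assumptions of Proposition~\ref{main},
\[
\sqrt n\,\bm a^\top(\check\T_n-\T_0)/(\bm a^\top\hat{\bm\Sigma}\bm a)^{1/2}
\]
converges in law to $\mathrm N(0,1)$.
\end{prop}

\section{Application to normal covariates}

Suppose that model (\ref{model}) is correct, with $\bm X\sim\mathrm N(\mathbf 0,\mathbf I_d)$, and that $\alpha_0$ and $\|\bm\beta_0\|>0$ do not vary with $n$. Then (A1) and (A4) hold. To check (A2), note that $|\phi(s)-\phi(s')|\ge|s-s'|$. For bounded $s$, the Kullback--Leibler divergence between the Bernoulli laws with means $F(s)$ and $F(s')$ is therefore at least $c\min\{|s-s'|^2,|s-s'|\}$. By the Paley--Zygmund inequality, the event $\{|\bm u^\top\tilde{\bm X}|\ge c,\ |\tilde{\bm X}^\top\T_0|\le C\}$ has probability bounded below, and (A2) follows.

Differentiating
\[
\Psi(\T)=\E\big[\phi'(\tilde{\bm X}^\top\T)\{F(\tilde{\bm X}^\top\T)-F(\tilde{\bm X}^\top\T_0)\}\tilde{\bm X}\big]
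\]
at $\T_0$ shows that $\HH=\BB$. So $\bm\Sigma$ is the inverse Fisher information. On the $d-1$ covariate directions orthogonal to $\bm\beta_0$, $\BB$ is $\iota=\E\psi(T)^2$ times the identity, and the corresponding coordinates of $\W$ are independent of $(Y,T)$.

Let $\varphi$ be the density of $\tilde{\bm X}^\top\T_0$, and let $\pi(t)=t\{\varphi(t)+\varphi(-t)\}$. The density of $T$ is $F(t)\pi(t)/t$. From (\ref{bias}),
\[
\T_0^\top\BB\bm b=-\frac{d}{2\iota}I+O(1),\qquad I=\int\bar\psi\,d(F\pi)'+\int\psi^2(F\pi)'\,dt .
\]
Using $\psi F=-F'$, and the facts that $F'$ is even and $\pi$ is odd, we find
\[
I=\int\bar\psi\pi\,dF'+\int\psi F'\pi'\,dt+\int\psi^2F'\pi\,dt .
\]
Put $\mathcal I=\phi'F'$. It jumps by $\mp3F(1)F(-1)$ at $\pm1$, and elsewhere its derivative is $\dot{\mathcal I}=\phi'^2F'(1-2F)$. The even part of $\psi$ is $-\phi'/2$, and the odd part of $\psi^2$ is $\phi'^2(1-2F)/2$. Let $A=\int\dot{\mathcal I}\pi\,dt$, and let $A'=-6F(1)F(-1)\pi(1)$ be the sum of the jumps of $\mathcal I$ weighted by $\pi$. The three integrals equal $-(A+A'/2)/2$, $(A+A')/2$ and $A/2$, respectively. Hence $\T_0^\top\BB\bm b=\mu d+O(1)$, where
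\[
\mu=\frac1{4\iota}\Big\{\int\phi'^2F'(2F-1)\pi\,dt+3F(1)F(-1)\pi(1)\Big\}.
\]
Both terms are positive, since $2F-1$ and $\pi$ have the same sign. The first is what the smooth bias formula of \citet{cm} would give, and the second is produced by the kinks. We obtain the following result.

\begin{prop}
In the setting of this section, if $d\le n^{2/3-\epsilon}$, then
\[
\sqrt n\,\T_0^\top\BB(\hat\T_n-\T_0)-\mu d/\sqrt n
\]
converges in law to $\mathrm N(0,\T_0^\top\BB\T_0)$, where $\mu>0$. Within this range, the uncorrected conclusion of Proposition~\ref{general} therefore holds for all contrasts if and only if $d=o(\sqrt n)$.
\end{prop}

\section{Concluding remarks}

\begin{rem}
If the inequality in (A2) holds only on a ball of fixed radius about $\T_0$, then the same proofs apply to the maximizer over that ball. For IID data, this version of Proposition~\ref{general} contains Proposition 3 of \citet{nf}. Their differentiability assumption gives the first case of (A3), and their non-singular Hessian gives the local form of (A2). With probability tending to one, $l_n$ is then strictly concave on a small ball, so their local maximizer is the maximizer over it.
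\end{rem}

\begin{rem}
A bounded number of covariates may have an arbitrary law, subject to (A1), in Propositions~\ref{main} and~\ref{jack}. It suffices to impose (A4) on the remaining covariates and their coefficients, conditionally on the exceptional ones. The vector $\bm v$ is then formed from those coefficients, and the exceptional coordinate directions are added to $\mathbb V$. Its dimension stays bounded, and the proofs are unchanged.
\end{rem}

\begin{rem}
We do not know whether the exponent $2/3$ is optimal. It arises from terms of order $(d/n)^{3/2}$, which we bound but do not evaluate. Propositions~\ref{main} and~\ref{jack} concern global maximizers, and we make no claim that a local optimization routine finds one.
\end{rem}

\end{document}
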